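# Two-stage reconstruction of convex sets and quasiconvex functions from few projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $2\le r\le n-1$ and $\theta=(n-r)/(2n-1-r)$. We show that, for fixed $n$, a compact convex subset of the unit ball of $\mathbb R^n$ can be recovered within Hausdorff distance $\varepsilon$ from $O(\varepsilon^{-(n-1)\theta})$ of its $r$-dimensional projections, chosen in two stages. Up to a logarithmic factor, no fewer suffice in the worst case, even if the set is known in advance. A single stage requires order $\varepsilon^{-(n-r)}$. For all sublevel sets of a lower semi-continuous quasiconvex function on the ball, the optimal exponent is $n\theta$, and two stages again attain it. The same exponents govern an approximate basic constraint qualification.

## 1. Introduction

Our starting point is the program
$$\begin{cases}\text{minimize } f(x),\\ \text{subject to } g(x)\le t,\end{cases}$$
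where $g$ is a lower semi-continuous (lsc) quasiconvex function whose domain lies in the unit ball of $\mathbb R^n$. By a theorem of Penot and Volle [13], $g$ is a supremum of monotone functions of linear forms. Suzuki and Kuroiwa [16] call such a representation a generator. Extending work of Li, Ng and Pong [10], they showed that the multiplier rule built from a generator is equivalent to a basic constraint qualification, the Q-BCQ.

A generator replaces the constraint by constraints in one variable each, usually infinitely many. This suggests a quantitative question. How many constraints in $r$ variables each are needed to replace the given one up to an error $\varepsilon$, and how can they be found?

For a fixed level $t$, we are asking how many $r$-dimensional projections determine a convex set within $\varepsilon$. For $r=1$, the theorem of Dudley [5] and Bronshtein and Ivanov [2] gives the order $\varepsilon^{-(n-1)/2}$, and the ball is extremal. For $r\ge2$, the only general bounds known to us are this one and the bound $\varepsilon^{-(n-r)}$ given by evenly spread subspaces. Both equal $\varepsilon^{-1}$ for planar silhouettes in $\mathbb R^3$. Adaptive probing has been studied for the exact recovery of polytopes [4] and for the approximation of planar sets [11]. Approximation of Lipschitz quasiconvex functions by finite generators appears in [12].

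The aim of this paper is to determine the exponent for all $2\le r\le n-1$. Put
$$\theta=\frac{n-r}{2n-1-r}.$$
We prove that the worst-case number of projections has the following exponent in $1/\varepsilon$.

| Choice of subspaces | One convex set | All sublevel sets of $g$ |
|---|---|---|
| fixed in advance | $n-r$ | $n-r$ |
| in two stages | $(n-1)\theta$ | $n\theta$ |
| with full knowledge of the set or function | $(n-1)\theta$ | $n\theta$ |

In a two-stage choice, the first family is universal and the second depends only on the projections already observed. Thus a single update gives the same exponent as full knowledge. In $\mathbb R^3$, for instance, $O(\varepsilon^{-2/3})$ silhouettes suffice. The upper bounds hold up to constants depending on $n$. The lower bounds in the last two rows lose logarithmic factors, which we do not remove. We count projections and make no claim about computing time.

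Section 2 collects notation and known results. Section 3 introduces generators of rank $r$ and proves the upper bounds. Section 4 proves the lower bounds. Section 5 relates the results to a constraint qualification, and Section 6 gives examples.

## 2. Preliminaries

Throughout, $n\ge3$, $2\le r\le n-1$, and
$$d=n-1,\qquad q=n-r,\qquad\text{so that } 1\le q<d \text{ and } \theta=\frac q{d+q}.$$
The letters $c,C$ denote positive constants depending only on $n$, and $a\asymp b$ means $cb\le a\le Cb$. We write $B$ for the closed Euclidean unit ball, $\operatorname{co}$ for the convex hull, $\sigma_K$ for the support function, and $N_K(x)$ for the normal cone. The orthogonal projection onto a subspace $E$ is $\pi_E$. The letter $\mathcal E$ always denotes a finite family of $r$-dimensional linear subspaces. A *chain* is a family of sets totally ordered by inclusion.

Let $\mathcal C$ be the class of nonempty compact convex subsets of $B$. Let $\mathcal Q$ be the class of lsc quasiconvex functions $g:\mathbb R^n\to(-\infty,+\infty]$ with $\emptyset\ne\operatorname{dom}g\subset B$. Let $\mathcal L\subset\mathcal Q$ consist of those that are finite and $1$-Lipschitz on $B$.

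We use the following standard facts; see [14] for the first two.

- **John's theorem.** A convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilate about its centre contains the body. For a symmetric body, a concentric ellipsoid and the factor $\sqrt n$ suffice. Hence $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\asymp1$ if $D=-D$.
- If a convex body $\Gamma\subset\mathbb R^n$ has centroid $b$, then $\Gamma-\Gamma\subset(n+1)(\Gamma-b)$.
- **The net theorem** [9]. For $0<\tau\le1$, a cube of dimension at most $n$ contains a set of at most $C\tau^{-1}\log(2/\tau)$ points that meets every ellipsoid in the cube of relative volume at least $\tau$.

Finally, let $Q_F$ be the class of functions $f=\max_{s\in S}k_s(\langle w_s,\cdot\rangle)$, where $S$ is finite and each $k_s:\mathbb R\to\mathbb R$ is continuous and non-decreasing with finite lower left Dini derivative $D_-k_s$. For such a generator $G=\{(k_s,w_s)\}$, put
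$$\partial_Gf(x)=\operatorname{co}\{D_-k_s(\langle w_s,x\rangle)w_s\mid k_s(\langle w_s,x\rangle)=f(x)\}.$$
By [16, Theorem 1], a local minimizer $x_0$ of $f$ on a closed convex set $A$ satisfies
$$0\in\partial_Gf(x_0)+N_A(x_0).\tag{1}$$

## 3. Generators of rank $r$ and a reconstruction theorem

**Definition 1.** A *generator of rank $r$* of a function $h$ is a family $\{(k_s,E_s)\}$ such that $h=\sup_s k_s\circ\pi_{E_s}$, where $\dim E_s=r$ and $k_s$ is lsc and quasiconvex on $E_s$. For $g\in\mathcal Q$, define
$$g_E(y)=\inf\{g(x)\mid\pi_Ex=y\},\qquad g^{\mathcal E}=\max_{E\in\mathcal E}g_E\circ\pi_E .$$
We call $g_E$ the *projection* of $g$ onto $E$. For a nonempty compact convex set $K$, define
$$K^{\mathcal E}=\bigcap_{E\in\mathcal E}(K+E^\perp),\qquad e(K,\mathcal E)=\sup_{x\in K^{\mathcal E}}\operatorname{dist}(x,K).$$
Let $e(g,\mathcal E)$ be the supremum of $e(K,\mathcal E)$ over the nonempty sublevel sets $K=\{g\le t\}$, $t\in\mathbb R$.

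The infimum defining $g_E$ is attained. Hence $\{g_E\le t\}=\pi_E\{g\le t\}$ and $\{g^{\mathcal E}\le t\}=\{g\le t\}^{\mathcal E}$. In particular, the pairs $(g_E,E)$ form a generator of rank $r$ of $g^{\mathcal E}$, and
$$0\le g-g^{\mathcal E}\le e(g,\mathcal E)\quad\text{on }B,\qquad\text{if }g\in\mathcal L.\tag{2}$$
Also, $g^{\mathcal E}$ is the largest minorant of $g$ of the form $\max_{E\in\mathcal E}k_E\circ\pi_E$, even if arbitrary functions $k_E$ are allowed. Only the subspaces remain to be chosen.

**Theorem 1.** *Let $0<\varepsilon<1$.*

*(i) There is a family $\mathcal E_0$, depending only on $n,r,\varepsilon$, with the following property. For each $K\in\mathcal C$, the projections $\pi_EK$, $E\in\mathcal E_0$, determine a family $\mathcal E_1$ such that*
$$e(K,\mathcal E_0\cup\mathcal E_1)\le\varepsilon,\qquad \#\mathcal E_0+\#\mathcal E_1\le C\varepsilon^{-(n-1)\theta}.$$

*(ii) There is a family $\mathcal E_0$, depending only on $n,r,\varepsilon$, with the following property. For each $g\in\mathcal Q$, the projections $g_E$, $E\in\mathcal E_0$, determine a family $\mathcal E_1$ such that*
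$$e(g,\mathcal E_0\cup\mathcal E_1)\le\varepsilon,\qquad \#\mathcal E_0+\#\mathcal E_1\le C\varepsilon^{-n\theta}.$$

Knowing $\pi_EK$ is the same as knowing $\sigma_K$ on $E$. The first stage samples every large convex region on which $\sigma_K$ is nearly affine. The regions where this is not accurate enough have few essentially different shapes, and the second stage refines each shape.

The first stage rests on a theorem of Har-Peled and Jones [8] on stabbing convex bodies with flats. We include a short proof of the form we need.

**Lemma 1.** *For $0<V\le1$, there is a family of at most $CV^{-q/d}$ subspaces of dimension $r$ whose union meets every compact convex $S\subset2B$ with $\operatorname{vol}S\ge V$.*

*Proof.* We may assume $0\notin S$. One of the $2n$ cones $\{\pm x_i=\|x\|_\infty\}$, say $\{x_n=\|x\|_\infty\}$, contains a part of $S$ of volume at least $V/(2n)$. Its image $S'\subset[-1,1]^d$ under $x\mapsto(x_1,\dots,x_d)/x_n$ is compact and convex, with volume at least $v=2^{-n-1}V$. If a flat $F\subset\mathbb R^d$ of codimension $q$ meets $S'$, then the $r$-dimensional span of $F\times\{1\}$ meets $S$. It therefore suffices to meet all such $S'$ by $Cv^{-q/d}$ flats.

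The set $S'$ contains an ellipsoid with semi-axes $a_1\ge\dots\ge a_d$ of product at least $cv$. Let $2^i\le a_1/a_q<2^{i+1}$ and $\Pi=a_1\cdots a_q$. Then $\Pi\ge2^ia_q^q$ and $\Pi a_q^{d-q}\ge cv$. Since $q<d$, it follows that $\Pi\ge cv^{q/d}2^{i/d}$.

By the Cauchy–Binet formula, some projection $\pi$ onto $q$ coordinates has all singular values in $[c,1]$ on the span of the first $q$ axes. Hence $\pi(S')$ contains an ellipsoid of volume $v_i=cv^{q/d}2^{i/d}$ and diameter at most $s_i=\min\{C2^iv_i^{1/q},2\sqrt q\}$.

For each $i$ that can occur, take $Cs_i^{-q}$ cubes of side $2s_i$ such that each subset of $[-1,1]^q$ of diameter at most $s_i$ lies in one of them. Apply the net theorem in each cube with $\tau=v_i/(2s_i)^q\ge c2^{-iq}$. This gives a set $Y_i$ of at most $C(i+1)/v_i$ points meeting all these ellipsoids. The flats $\pi^{-1}(y)$, for all coordinate projections $\pi$ and all $y\in\bigcup_iY_i$, suffice, because $\sum_i(i+1)/v_i\le Cv^{-q/d}$. ∎

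**Lemma 2.** *Let $W=-W$ be a convex body and $0<\rho\le1$. There is a family $\mathcal G(W,\rho)$ of at most $C\rho^{-q}$ subspaces of dimension $r$ whose union $U$ satisfies*
$$w\in\operatorname{co}\big(U\cap(w+\rho W)\big)\quad\text{for all }w\in W.$$

*Proof.* After a linear change of variables, $[-1,1]^n\subset W\subset[-n,n]^n$. Put $m=\lceil n/\rho\rceil$. Take the subspaces $\mathbb R^{r-1}\times\mathbb Rz$, where $z\in m^{-1}\mathbb Z^{q+1}$ and $\|z\|_\infty=1$. There are at most $Cm^q$ of them.

Write $w\in W$ as $(w',ty)$ with $\|y\|_\infty=1$ and $0\le t\le n$. Then $y$ is a convex combination of such points $z$ with $\|z-y\|_\infty\le1/m$. The corresponding points $(w',tz)$ lie in $U\cap(w+\rho W)$. ∎

For a nonempty compact convex set $P\subset2B$, a unit vector $w$ and $\eta>0$, put
$$\Gamma=\{x\in P+\eta B\mid\langle w,x\rangle\ge\sigma_P(w)\},\qquad D=\Gamma-\Gamma,\qquad W(P,w,\eta)=\eta D^\circ .$$

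**Lemma 3.** *Let $W=W(P,w,\eta)$, and let $x_0\in P$ satisfy $\langle w,x_0\rangle=\sigma_P(w)$. Then:*

*(a) $w\in W\subset B$, and $W\supset\frac16B$ if $\eta\ge1$;*

*(b) $W(P,w,2\eta)\subset2W$;*

*(c) $0\le\sigma_P(u)-\langle u,x_0\rangle\le\eta$ for all $u\in w+W$.*

*Proof.* The cap $\Gamma$ has width $\eta$ in the direction $w$ and contains a half-ball of radius $\eta$ centred at $x_0$. Thus $\sigma_D(w)=\eta$ and $\eta B\subset D\subset2(2+\eta)B$, which gives (a). Since $\Gamma$ increases with $\eta$, we get (b).

For (c), let $y\in P$, $s=\langle w,x_0-y\rangle\ge0$ and $\tau=\eta/\max\{s,\eta\}$. Both $x_0+\eta w$ and $x_0+\tau(y-x_0)+\eta w$ lie in $\Gamma$, so $\tau(y-x_0)\in D$. For $z\in W$, this yields $\langle w+z,y-x_0\rangle\le-s+\max\{s,\eta\}\le\eta$. The lower bound holds because $x_0\in P$. ∎

**Lemma 4.** *Let $\mathcal P$ be a chain of nonempty compact convex subsets of $2B$. Let $\gamma=n$; if $\mathcal P$ has only one member, $\gamma=n-1$ is also allowed. For $0<\eta\le2$ and $V>0$, let $\mathcal W$ be the set of bodies $W=W(P,w,\eta)$ with $P\in\mathcal P$, $|w|=1$ and $V\le\operatorname{vol}W\le2^nV$.*

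*Then there is $\mathcal W'\subset\mathcal W$ with $\#\mathcal W'\le CV\eta^{-\gamma}$ such that each $W\in\mathcal W$ satisfies $\kappa^{-1}W'\subset W\subset\kappa W'$ for some $W'\in\mathcal W'$. Here $\kappa\ge1$ depends only on $n$.*

*Proof.* For every pair $(P,w)$ under consideration, $\operatorname{vol}D\asymp\eta^n/V$. Let $b$ be the centroid of $\Gamma$ and $\lambda=1/(2n+2)$, so that $b+2\lambda D\subset\Gamma$. Call $b+\lambda D$ the *core* of the pair.

All cores lie in $4B$. Those belonging to one set $P$ lie in $(P+\eta B)\setminus\operatorname{int}P$, which has volume at most $C\eta$ by Steiner's formula. Hence a collection of pairs with disjoint cores has at most $CV\eta^{-\gamma}$ members. Take a maximal collection, and let $\mathcal W'$ consist of the corresponding bodies.

It remains to compare two pairs $(P_1,w_1)$ and $(P_2,w_2)$ whose cores share a point $y$. We may assume $P_2\subset P_1$. For $z\in\lambda D_2$, we have $y\pm z\in\Gamma_2\subset P_1+\eta B$. Let $a$ maximize $\langle w_1,\cdot\rangle$ on $P_1+\eta B$. The two numbers $\langle w_1,a-(y\pm z)\rangle$ are nonnegative, and their sum is at most $2\eta$ because $y\in\Gamma_1$. Therefore both points $\frac12(a+y\pm z)$ lie in $\Gamma_1$, and $z\in D_1$. Thus $\lambda D_2\subset D_1$.

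Now choose coordinates in which $B\subset\lambda D_2\subset\sqrt nB$. For $x\in D_1$,
$$c|x|\le\operatorname{vol}\operatorname{co}(B\cup\{x\})\le\operatorname{vol}D_1\le C\operatorname{vol}D_2\le C.$$
Hence $D_1\subset CD_2$. Taking polars finishes the proof. ∎

*Proof of Theorem 1.* In case (i), put $\mathcal K=\{K\}$ and $\gamma=n-1$. In case (ii), let $\mathcal K$ be the chain of nonempty sublevel sets of $g$, and put $\gamma=n$. Define
$$V=\operatorname{vol}(\tfrac16B)\,\varepsilon^{\gamma d/(d+q)},\qquad\eta_j=2^{j-1}\varepsilon\quad(j\ge0).$$

*The first stage.* Let $\mathcal E_0$ be given by Lemma 1 for the volume $2^{-n}V$, and let $U_0$ be its union. Then $\#\mathcal E_0\le C\varepsilon^{-\gamma\theta}$. The observed projections determine the chain
$$\mathcal P=\{K^{\mathcal E_0}\cap2B\mid K\in\mathcal K\}.$$

*The second stage.* For each $j\ge1$ with $\eta_j\le2$, let $\mathcal W_j'$ be given by Lemma 4 for $\mathcal P,\eta_j,V$. Put
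$$\mathcal E_1=\bigcup_j\ \bigcup_{W'\in\mathcal W'_j}\mathcal G(\kappa W',\kappa^{-2}2^{-j}).$$
This construction uses only $\mathcal P$. Since $q<\gamma$,
$$\#\mathcal E_1\le C\sum_{j\ge1}V\eta_j^{-\gamma}2^{jq}\le CV\varepsilon^{-\gamma}\le C\varepsilon^{-\gamma\theta}.$$

*The error.* Let $\mathcal E=\mathcal E_0\cup\mathcal E_1$, with union $U$. Fix $K\in\mathcal K$, and put $P=K^{\mathcal E_0}\cap2B$ and $K'=K^{\mathcal E}\cap2B$. Then
$$K\subset K'\subset P,\qquad\sigma_P=\sigma_K\text{ on }U_0,\qquad\sigma_{K'}=\sigma_K\text{ on }U.$$
Fix a unit vector $w$. By Lemma 3(a), there is a least $j\ge0$ for which $W=W(P,w,\eta_j)$ has volume at least $V$. Take $x_0\in P$ as in Lemma 3, and consider the convex function $\psi=\sigma_K-\langle\cdot,x_0\rangle$. By Lemma 3(c), $\psi\le\eta_j$ on $w+W$.

The set $w+\frac12W\subset2B$ has volume at least $2^{-n}V$, so it contains some $u\in U_0$. There $\psi(u)=\sigma_P(u)-\langle u,x_0\rangle\ge0$. Since $2u-w\in w+W$,
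$$\sigma_K(w)-\sigma_P(w)=\psi(w)\ge2\psi(u)-\psi(2u-w)\ge-\eta_j.\tag{3}$$
If $j=0$, this already gives $\sigma_{K'}(w)\le\sigma_K(w)+\varepsilon$.

Suppose $j\ge1$. By minimality and Lemma 3(a),(b), we have $\eta_j<2$ and $\operatorname{vol}W\le2^nV$. Hence $\kappa^{-1}W'\subset W\subset\kappa W'$ for some $W'\in\mathcal W_j'$. As $w\in W$, Lemma 2 expresses $w$ as a convex combination $\sum_i\alpha_iu_i$ of points $u_i=w+2^{-j}z_i\in U$ with $z_i\in W$. By convexity and (3),
$$\psi(u_i)\le\psi(w)+2^{-j}\big(\psi(w+z_i)-\psi(w)\big)\le\psi(w)+2^{1-j}\eta_j=\psi(w)+\varepsilon.$$
Consequently,
$$\sigma_{K'}(w)\le\sum_i\alpha_i\sigma_{K'}(u_i)=\sum_i\alpha_i\sigma_K(u_i)\le\sigma_K(w)+\varepsilon.$$

Thus $K'\subset K+\varepsilon B\subset\operatorname{int}(2B)$. Since $K^{\mathcal E}$ is convex, it equals $K'$, and $e(K,\mathcal E)\le\varepsilon$. ∎

The packing argument in Lemma 4 goes back to the cap coverings of Ewald, Larman and Rogers [6]. Counting caps by volume, together with the reciprocity between a cap and its polar, is central to the work of Arya, Arya, da Fonseca and Mount [1] on polytopes approximating a known body. Here the caps belong to the hull observed in the first stage, and (3) transfers the information to the unknown set.

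## 4. Optimality of the exponents

We first record what a single stage can do.

**Theorem 2.** *For $0<\varepsilon<1$, the least size of a family $\mathcal E$ with $e(K,\mathcal E)\le\varepsilon$ for all $K\in\mathcal C$ is of order $\varepsilon^{-q}$. The same holds with $\mathcal Q$ in place of $\mathcal C$.*

*Proof.* The two requirements are equivalent, because $\mathcal Q$ contains the indicator functions of the sets in $\mathcal C$. Each $\sigma_K$ is $1$-Lipschitz, so $\mathcal E=\mathcal G(B,\varepsilon)$ gives $\sigma_{K^{\mathcal E}}\le\sigma_K+\varepsilon$ on $B$.

Conversely, let $|w|=1$ and $K=B\cap w^\perp$. Since $2\varepsilon w\notin K^{\mathcal E}$, some unit vector $u\in E\in\mathcal E$ satisfies $|\pi_{w^\perp}u|=\sigma_K(u)<2\varepsilon\langle u,w\rangle$. Hence $\operatorname{dist}(w,E)<2\varepsilon$. For each $E$, this holds on a fraction at most $C\varepsilon^q$ of the sphere. ∎

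In the next theorem, the subspaces may be chosen with full knowledge of the set or function.

**Theorem 3.** *For all sufficiently small $\varepsilon>0$, the following hold.*

*(i) There is $K\in\mathcal C$ such that $e(K,\mathcal E)\le\varepsilon$ implies*
$$\#\mathcal E\ge c\,\varepsilon^{-(n-1)\theta}/\log(1/\varepsilon).$$

*(ii) There is $g\in\mathcal L$ such that $\sup_B(g-g^{\mathcal E})\le\varepsilon$ implies*
$$\#\mathcal E\ge c\,\varepsilon^{-n\theta}/\log^{n+2}(1/\varepsilon).$$
*By (2), the same bound follows from $e(g,\mathcal E)\le\varepsilon$.*

We shall build sets with many flat faces, such that no subspace is close to many of their normals. For (ii), the normals must also move along short paths as the level changes. The next lemma supplies them. Random sets with few points in each tube were used by Carbery [3], and random Cantor sets of this kind by Shmerkin and Suomala [15].

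**Lemma 5.** *Let $J\ge0$ be an integer, let $1/\rho$ be a positive integer, and let $0<\delta\le\frac12$. Assume*
$$2^J\delta\le\rho,\qquad 2^J\rho^{-d}\delta^q\le1 .$$
*Divide $[0,1]^d$ into cubes of side $\rho$. One can choose in each cube $Q$ points $p(Q,\alpha)$, $\alpha\in\{0,1\}^J$, such that:*

*(a) $|p(Q,\alpha)-p(Q,\beta)|\le\sqrt d\,2^{-i}\rho$ if $\alpha$ and $\beta$ have the same first $i$ digits;*

*(b) every flat of codimension $q$ is within distance $\delta$ of at most $C(J+1)\log(1/\delta)$ of the points, counted with multiplicity.*

*Proof.* Attach to each $Q$ a binary tree of depth $J$, and assign $Q$ to its root. Assign to each other node one of the $2^d$ half-size subcubes of its parent's cube, uniformly and independently. At each leaf, choose a uniform random point of its cube. Then (a) holds. Given the cube of a node, each point below that node is uniformly distributed in the cube.

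Let $T$ be the $2\delta$-neighbourhood of a flat of codimension $q$, and let $Z$ count the points in $T$. The set $T$ occupies a fraction at most $C(\delta/s)^q$ of a cube of side $s$. Hence $\mathbb EZ\le C2^J\rho^{-d}\delta^q\le C$. Given the cube of a node of depth $i$, the expected contribution of the leaves below it is at most
$$C2^{J-i}(2^i\delta/\rho)^q\le C2^{(J-i)(1-q)}\le C.$$

Fix $m$ leaves, and condition on their points and on all cubes along their paths to the roots. Any other leaf either belongs to an untouched tree or branches off these paths at one of at most $mJ$ nodes. The conditional expectation of $Z$ is therefore at most
$$m+C+CmJ\le C_1(J+1)(m+1),$$
where $C_1$ depends only on $n$. Expanding $Z^m$ as a sum over $m$-tuples of leaves gives $\mathbb EZ^{m+1}\le C_1(J+1)(m+1)\,\mathbb EZ^m$. Thus $\mathbb EZ^m\le(C_1(J+1)m)^m$, and Markov's inequality yields
$$\mathbb P\{Z\ge 2C_1(J+1)m\}\le2^{-m}.$$

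Rounding a base point and a spanning frame gives a list of at most $\delta^{-C}$ flats with the following property: the part of $[0,1]^d$ within $\delta$ of any given flat is within $2\delta$ of a listed flat. A union bound, with $m$ a sufficiently large multiple of $\log(1/\delta)$, proves (b). ∎

Let $0<\ell\le1$, and let $X\subset[0,1]^d$ be a nonempty set with pairwise distances at least $\ell$. Put
$$u_X(x)=\tfrac12|x|^2-\tfrac12\min\{\ell/2,\operatorname{dist}(x,X)\}^2,\qquad a_p(x)=\langle p,x\rangle-\tfrac12|p|^2 .$$
The function $u_X$ is convex, being the maximum of $\frac12|x|^2-\ell^2/8$ and the affine functions $a_p$, $p\in X$. It equals $a_p$ where $|x-p|\le\ell/2$.

For an $r$-dimensional subspace $E\subset\mathbb R^d\times\mathbb R$, put $F_E=\{\xi\mid(\xi,-1)\in E\}$. This set is empty or a flat of codimension $q$ in $\mathbb R^d$.

**Lemma 6.** *Let $t\in\mathbb R$ and $\delta>0$. Suppose that a compact convex set $K$ contains the disc $\{(x,a_p(x)-t)\mid|x-p|\le\ell/2\}$, and that*
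$$z(p,t):=(p,\ a_p(p)-t-\delta\ell/2)\notin K+E^\perp .$$
*Then $F_E$ contains a point within $\delta$ of $p$.*

*Proof.* Some $(\xi,b)\in E$ satisfies $\langle(\xi,b),y-z(p,t)\rangle<0$ for all $y\in K$. On the disc, this reads
$$\langle\xi+bp,h\rangle+b\delta\ell/2<0\quad\text{for }|h|\le\ell/2 .$$
Taking $h=0$ gives $b<0$. After scaling to $b=-1$, we obtain $|\xi-p|<\delta$. ∎

*Proof of Theorem 3.* Below, $s$ is a positive integer and $1/\ell$ is a power of $2$. Divide $[0,1]^d$ into cells of side $\ell$. Call a cell *even* if its lower corner lies in $2\ell\mathbb Z^d$. At least a fraction $2^{-d}$ of the cells are even, and distinct even cells are at distance at least $\ell$.

(i) Apply Lemma 5 with $J=0$, $\rho=\ell=2^{-qs}$ and $\delta=2^{-ds}$. Let $X$ consist of the points chosen in the even cells, and put
$$K_0=\{(x,y)\mid|x|\le n,\ u_X(x)\le y\le n^2\}\subset2n^2B .$$
For $p\in X$, the set $K_0$ contains the disc of Lemma 6 with $t=0$ and lies above the graph of $a_p$. Hence $\operatorname{dist}(z(p,0),K_0)\ge\delta\ell/(2\sqrt n)$.

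If $e(K_0,\mathcal E)<\delta\ell/(2\sqrt n)$, then by Lemma 6 every $p\in X$ is within $\delta$ of some $F_E$, $E\in\mathcal E$. Lemma 5(b) gives $\#\mathcal E\ge c2^{dqs}/s$.

Take $K=K_0/(2n^2)$, with $s$ the largest integer such that $2^{-(d+q)s}>4n^{5/2}\varepsilon$. Then $2^{dqs}\asymp\varepsilon^{-d\theta}$ and $s\asymp\log(1/\varepsilon)$, which proves (i).

(ii) Put
$$\delta=2^{-(d^2-1)s},\qquad\rho=\delta^{(q-1)/(d-1)},\qquad\ell=\delta^{(q-1)/(d+1)},\qquad2^J=\rho/\delta .$$
These are integer powers of $2$, and
$$\delta\le\rho\le\ell\le1,\qquad J\le Cs,\qquad2^J\rho^{-d}\delta^q=1,\qquad\ell^{d+1}=\rho^{d-1}.$$
Lemma 5 gives $\delta^{-q}$ labelled points, with $M=2^J(\ell/\rho)^d$ in each cell.

Order the $\rho$-cubes of an even cell so that consecutive cubes are adjacent, using the same order in every even cell. Within each $\rho$-cube, order the points lexicographically by $\alpha$. For $1\le i\le M$, let $X_i$ consist of the $i$-th points of the even cells.

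By Lemma 5(a), the Hausdorff distance between $X_i$ and $X_{i+1}$ is at most $\Delta_i$, defined as follows. At a change of cube, $\Delta_i=2\sqrt d\rho$. Otherwise $\Delta_i=\sqrt d\,2^{-h}\rho$, where $h$ is the length of the common prefix of the two labels. Each $h<J$ occurs $2^h$ times per cube. Put $t_1=0$ and $t_{i+1}=t_i+\ell\Delta_i$. Then
$$t_M\le\ell\,(\ell/\rho)^d\sqrt d\,(J+2)\rho=\sqrt d\,(J+2),\qquad|u_{X_{i+1}}-u_{X_i}|\le\tfrac12(t_{i+1}-t_i).$$

Define $u(t_i,\cdot)=u_{X_i}$. Interpolate linearly in $t$, and extend constantly in $t$ outside $[t_1,t_M]$. Then $u$ is convex in $x$ and $\frac12$-Lipschitz in $t$. Let $\Phi(x,y)$ be the unique $t$ with $u(t,x)-t=y$. The function $\Phi$ is quasiconvex, since
$$\{\Phi\le t\}=\{(x,y)\mid y\ge u(t,x)-t\}.$$

Choose $R=Cs\ge n$ so that $RB$ contains the discs and points of Lemma 6 for all $p\in X_i$ and $t=t_i$. For $|x|\le R$, the function $u$ is $R$-Lipschitz in $x$. Hence $\Phi$ is $4R$-Lipschitz on $RB$. Since $t\mapsto u(t,x)-t$ is decreasing and $\frac32$-Lipschitz,
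$$\Phi(z(p,t_i))\ge t_i+\delta\ell/3\quad\text{for }p\in X_i .$$

Define $g(z)=\Phi(Rz)/(4R^2)$ on $B$, and $g=+\infty$ elsewhere. Then $g\in\mathcal L$. Suppose $g-g^{\mathcal E}<\delta\ell/(12R^2)$ on $B$. For each $p\in X_i$, it follows that
$$z(p,t_i)\notin(\{\Phi\le t_i\}\cap RB)^{\mathcal E}.$$
By Lemma 6, each of the at least $2^{-d}\delta^{-q}$ labelled points in the even cells is within $\delta$ of some $F_E$. Lemma 5(b) gives
$$\#\mathcal E\ge c\,\delta^{-q}/s^2=c\,(\delta\ell)^{-n\theta}/s^2 .$$
Choose the largest $s$ with $\delta\ell/(12R^2)>\varepsilon$. Then $s\asymp\log(1/\varepsilon)$ and $\delta\ell\le C\varepsilon s^2$. Since $2n\theta<n$, (ii) follows. ∎

The set in (i) depends on $\varepsilon$, but a single set already attains the exponent.

**Corollary 1.** *There is $K\in\mathcal C$ for which the least size of a family with $e(K,\mathcal E)\le\varepsilon$ is $\varepsilon^{-(n-1)\theta+o(1)}$ as $\varepsilon\to0$.*

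*Proof.* For nonempty compact convex sets $K,L$, we have $(K+L)^{\mathcal E}\supset K^{\mathcal E}+L$. Comparing support functions gives
$$e(K+L,\mathcal E)\ge e(K,\mathcal E).\tag{4}$$
For large $s$, let $K_s$ be the set in Theorem 3(i) for the error $2^{-s}$, and put $K=\sum_sK_s/(2s^2)\in\mathcal C$. By (4), $e(K_s,\mathcal E)\le2s^2e(K,\mathcal E)$. Taking the largest $s$ with $2s^2\varepsilon\le2^{-s}$ gives the lower bound. Theorem 1 gives the upper bound. ∎

## 5. An approximate basic constraint qualification

Let $g\in\mathcal Q$ and $A=\{g\le t\}\ne\emptyset$. The Q-BCQ of [16] asks that each normal vector of $A$ be a nonnegative combination of active vectors of the generator. In rank $r$, the multipliers are vectors $v_E\in E$, and the failure of complementarity at $x\in A$ is measured by
$$\operatorname{res}(x,(v_E))=\sum_{E\in\mathcal E}\big(\sigma_A(v_E)-\langle v_E,x\rangle\big)\ge0 .$$
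Each $\sigma_A(v_E)=\max\{\langle v_E,y\rangle\mid g_E(y)\le t\}$ is the value of a program in $r$ variables. The residual vanishes exactly when every $v_E$ is normal to $\pi_EA$ at $\pi_Ex$.

**Definition 2.** The constraint $g\le t$ satisfies the *$\varepsilon$-BCQ* with respect to $\mathcal E$ if, for every $x\in A$, every nonzero $v\in N_A(x)$ can be written as $v=\sum_{E\in\mathcal E}v_E$ with $v_E\in E$ and $\operatorname{res}(x,(v_E))<\varepsilon|v|$.

As in [16, Theorem 2], this condition is necessary as well as sufficient for its multiplier rule.

**Theorem 4.** *For $g\in\mathcal Q$, $A=\{g\le t\}\neq\emptyset$ and $\varepsilon>0$, the following are equivalent:*

*(i) $e(A,\mathcal E)<\varepsilon$;*

*(ii) the constraint $g\le t$ satisfies the $\varepsilon$-BCQ with respect to $\mathcal E$;*

*(iii) for each $f\in Q_F$ with a generator $G$ as in Section 2, and each local minimizer $x_0$ of $f$ on $A$ with $0\notin\partial_Gf(x_0)$, there are $v_E\in E$ such that*
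$$0\in\partial_Gf(x_0)+\sum_{E\in\mathcal E}v_E,\qquad\operatorname{res}(x_0,(v_E))<\varepsilon\Big|\sum_{E\in\mathcal E}v_E\Big| .$$

*Proof.* Every vector is normal to $A$ at some point. Each of (i) and (ii) therefore forces $\mathcal E$ to span $\mathbb R^n$; in (i), the set $A^{\mathcal E}$ would otherwise be unbounded. When $\mathcal E$ spans, the function
$$\varphi(v)=\inf\Big\{\sum_E\sigma_A(v_E)\ \Big|\ v_E\in E,\ \sum_Ev_E=v\Big\}\ge\sigma_A(v)$$
is finite and sublinear. Hence it is the support function of $\{x\mid\langle\cdot,x\rangle\le\varphi\}=A^{\mathcal E}$, and
$$e(A,\mathcal E)=\max_{|v|=1}\big(\varphi(v)-\sigma_A(v)\big).$$
For $v\in N_A(x)$, the number $\varphi(v)-\sigma_A(v)$ is the infimum of the residuals of the decompositions of $v$. Thus (i) and (ii) are equivalent.

By (1), (ii) implies (iii). Conversely, (iii) applied to $f=\langle-v,\cdot\rangle$ with the generator $\{(\mathrm{id},-v)\}$ gives (ii). ∎

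Theorems 1, 3 and 4 together give the following.

**Corollary 2.** *Let $g\in\mathcal Q$ and $0<\varepsilon<1$. A two-stage choice of $C\varepsilon^{-(n-1)\theta}$ subspaces secures the $\varepsilon$-BCQ at one prescribed feasible level. A two-stage choice of $C\varepsilon^{-n\theta}$ subspaces secures it at all feasible levels simultaneously. Neither exponent can be lowered on the class $\mathcal Q$, however the subspaces are chosen.*

## 6. Uses of the results

We close with three examples. The first and last concern standard kinds of data in geometric tomography [7].

**Example 1.** Let $n=3$ and $r=2$, so that $\theta=\frac13$. The set $K^{\mathcal E}$ is the intersection of the cylinders over the silhouettes of $K$. For $N$ viewing directions fixed in advance, the best worst-case error on $\mathcal C$ has order $N^{-1}$. If some of the directions may be chosen after the others have been inspected, the error falls to $O(N^{-3/2})$. By Theorem 3(i), no strategy guarantees an error below $c(N\log N)^{-3/2}$ for large $N$.

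**Example 2.** Let $K=B$. Then $B^{\mathcal E}=\{x\mid|\pi_Ex|\le1\text{ for all }E\in\mathcal E\}$. Hence $e(B,\mathcal E)\le\varepsilon$ exactly when every unit vector makes an angle at most $\arccos\frac1{1+\varepsilon}\asymp\sqrt\varepsilon$ with some $E\in\mathcal E$. By Lemma 2 and the measure estimate in Theorem 2, the least number of subspaces has order $\varepsilon^{-q/2}$.

Since $q<d$, we have $q/2<d\theta$. Thus the ball, which is extremal for $r=1$, has a strictly smaller exponent than the worst case for every $2\le r\le n-1$.

**Example 3.** Let $L$ be a convex body with $\frac13B\subset L\subset B$, and suppose that we observe its central sections $L\cap E$. Put $K=L^\circ$, so that $B\subset K\subset3B$. The section $L\cap E$ is the polar of $\pi_EK$ within $E$, and
$$(1+\varepsilon)^{-1}L\subset\operatorname{co}\bigcup_{E\in\mathcal E}(L\cap E)\iff K^{\mathcal E}\subset(1+\varepsilon)K .$$
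The right-hand side follows from $e(K,\mathcal E)\le\varepsilon$ and implies $e(K,\mathcal E)\le3\varepsilon$. Hence $O(\varepsilon^{-(n-1)\theta})$ central sections of dimension $r$, chosen in two stages, recover $L$ within the factor $1+\varepsilon$.

This is optimal up to a logarithm. To see it, apply (4) to $K=B+K_0-x_0$, where $K_0$ is the set in Theorem 3(i) for the error $3\varepsilon$ and $x_0\in K_0$.

## References

[1] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, arXiv:1910.14459.

[2] E. M. Bronshtein, L. D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975) 852–853.

[3] A. Carbery, Large sets with limited tube occupancy, J. London Math. Soc. 79 (2009) 529–543.

[4] D. Dobkin, H. Edelsbrunner, C. K. Yap, Probing convex polytopes, Proc. 18th ACM Symposium on Theory of Computing (1986) 424–432.

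[5] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[6] G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[7] R. J. Gardner, Geometric Tomography, 2nd ed., Cambridge University Press, 2006.

[8] S. Har-Peled, M. Jones, A note on stabbing convex bodies with points, lines, and flats, Discrete Comput. Geom. 69 (2023) 1241–1254.

[9] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, Discrete Comput. Geom. 2 (1987) 127–151.

[10] C. Li, K. F. Ng, T. K. Pong, Constraint qualifications for convex inequality systems with applications in constrained optimization, SIAM J. Optim. 19 (2008) 163–187.

[11] M. Lindenbaum, A. M. Bruckstein, Blind approximation of planar convex sets, IEEE Trans. Robotics Automat. 10 (1994) 517–529.

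[12] Y. Park, Y. Kim, Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions, arXiv:2611.24325.

[13] J.-P. Penot, M. Volle, On quasi-convex duality, Math. Oper. Res. 15 (1990) 597–625.

[14] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

[15] P. Shmerkin, V. Suomala, Sets which are not tube null and intersection properties of random measures, J. London Math. Soc. 91 (2015) 405–422.

[16] S. Suzuki, D. Kuroiwa, Optimality conditions and the basic constraint qualification for quasiconvex programming, Nonlinear Anal. 74 (2011) 1279–1285.
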